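\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\Gamma_{\mathrm{refl}}}
\newcommand{\Ga}{\Gamma_{\mathrm{abs}}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\hd}{\hat d}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Sharp Corner Error Bounds for Monotone Meshfree HJB Schemes\\ on Planar Point Clouds}
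\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peng proved that the Hamilton--Jacobi--Bellman (HJB) stage of their meshfree method for mean field games converges at a prescribed density, on polygons, away from the vertices and without a rate. We prove an error bound at every node. The diffusion is constant and isotropic, the Hamiltonian has quadratic growth, the data are compatible and $\alpha$-H\"older, and the mirror and copy rows must point into the domain. With $\lambda_v$ the singular exponent of the vertex $v$, the error at a node $x$ is at most
\[
C\Big(h^\gamma+\Delta t^{\gamma/2}+\sum_v h^{\lambda_v}\ell_v(x)\Big),\qquad 0<\gamma<\min\{\alpha,2\min_v\lambda_v\},
\]
where $\ell_v(x)=\log(2+1/(|x-v|+h))$ if both sides at $v$ reflect and $\ell_v=1$ otherwise. Every corner term with $\lambda_v<1$, including its logarithm, is attained by admissible stencils. The bound needs no convexity of the Hamiltonian, no separation of the nodes and no relation between $h$ and $\Delta t$. Whenever the rows exist, it also covers wall--exit junctions of any angle and walls that are curved away from the vertices. For continuous data, and with the same orientation of the rows, the convergence theorem of Wang and Peng extends to the reflecting vertices. The coupled limit is not treated.
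\end{abstract}

\tableofcontents

\section{Introduction}

In a mean field game \cite{LL,HMC}, each agent responds to the population density through an HJB equation. For a crowd in a building, this equation carries a Neumann condition on the walls and a Dirichlet condition on the exits. The gradient of its solution is in general unbounded at door jambs and at the ends of the exits, which are the places that the crowd must pass.

Wang and Peng \cite{WP} discretize the equation on a scattered cloud. They combine the positive Laplacian stencils of Seibold \cite{Se} with an upwind drift of the kind used by Finlay and Oberman \cite{FO}, and they close the scheme by mirror rows at the walls and copy rows near the vertices. Their main result \cite[Thm.~4.4]{WP} is locally uniform convergence off the vertices, for convex Hamiltonians, on polygons whose wall--exit junctions are flat. The proof follows Barles and Souganidis \cite{BS} and gives no rate. Their first-order estimate assumes a solution that is smooth up to the boundary and excludes mirror rows, and they leave rates for nonsmooth solutions open.

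Rates for monotone HJB schemes are usually obtained by shaking the coefficients \cite{Kr,BJ}. That method allows degenerate diffusion, and it reaches Dirichlet problems under a barrier condition \cite{PRR,XY2}. For oblique conditions, Xu and Yue \cite{XY1} obtain a rate for smooth solutions on $C^3$ domains. Monotone finite elements converge under mixed conditions if comparison is assumed \cite{JJ}. For the linear reflected problem, weak convergence of Markov chains is known on partitions \cite{HMM} and, for symmetric chains, on grids in very general domains \cite{CL}.

Corner rates are classical for linear elliptic problems. Difference schemes of positive type with corners, isolated singularities or mixed conditions are studied in \cite{La,BHZ,Th}, and maximum-norm estimates for finite elements on polygons are proved in \cite{SW,APRW}. These works use a lattice or a variational structure. A cloud scheme has neither, and in our problem the linearized drift is itself unbounded at the corners. Table~\ref{tab:comparison} lists the closest HJB results.

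\begin{table}[htbp]
\centering\footnotesize
\caption{Results for monotone HJB schemes on bounded domains. The first two allow degenerate controlled diffusion, and the last two have constant isotropic diffusion.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Reference & Boundary & Solution & Conclusion\\
\midrule
\cite{XY2} & Dirichlet, barrier condition & viscosity & $O(h^{1/7})$\\
\cite{XY1} & oblique, $C^3$ & assumed $C^3$ & $O(h^{2/3})$\\
\cite{WP} & mixed, polygon, flat junctions & viscosity & convergence off the vertices\\
Theorem~\ref{thm:main} & mixed, all angles & from H\"older data & sharp corner terms, at all nodes\\
\bottomrule
\end{tabular}
\end{table}

As in the classical work on difference schemes, we dominate a weighted truncation error by a comparison function. Logarithmic barriers at a reflecting vertex appear in \cite{VW} and \cite[App.~B.11]{WP}. We move the pole out of the domain by a few stencil lengths and add a lower-order angular term. The barrier then decreases along every mirror fold and every copy, and this sign takes the place of consistency at the vertex. The weighted estimates for the solution come from dyadic comparison with solutions of the heat equation, as in \cite{Ca,Wa}, with the usual singular exponents \cite{Gr}.

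\paragraph{Contributions of the current study.}
\begin{enumerate}
\item \textbf{An error bound at every node.} Theorem~\ref{thm:main} holds for H\"older compatible data and inward-pointing rows. Take Lipschitz data and any $\gamma<1$. On the reflecting floor plan of \cite{WP}, the maximum error is $O(h^{2/3}\log(1/h)+\Delta t^{\gamma/2})$. On any polygon whose junctions are flat, it is $O(h^{1/2}+\Delta t^{\gamma/2})$.
\item \textbf{Matching lower bounds.} At a vertex with $\lambda_v<1$, the corner term cannot be improved within the class of admissible stencils (Theorem~\ref{thm:sharp}). At a reflecting re-entrant corner, the whole profile $h^{\lambda_v}\ell_v(x)$ is attained on a neighborhood that does not shrink with $h$.
\item \textbf{A larger class of problems.} The error bound allows non-convex Hamiltonians, junctions of any angle and curved obstacles, provided that the rows exist. It does not use the discrete obliqueness constraint of \cite{WP}.
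\item \textbf{Convergence at the vertices for continuous data.} Under the hypotheses of \cite[Thm.~4.4]{WP} and with inward-pointing rows, convergence holds up to the reflecting vertices. It is uniform on the closed cylinder for compatible data (Corollary~\ref{cor:continuous}).
\end{enumerate}

\section{Formulation at a prescribed density}\label{sec:formulation}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with outward normal $\nu$, and let $\Gc\subset\partial\Omega$ be a finite set of vertices. We assume throughout that $\partial\Omega\setminus\Gc$ is of class $C^\infty$ and that, near each $v\in\Gc$, the domain is a sector of angle $\omega_v\in(0,2\pi)$. Its inward unit bisector is $e_v$. Each component of $\partial\Omega\setminus\Gc$ belongs either to the wall $\Gr$ or to the exit $\Ga$. A vertex is \emph{reflecting} if both of its sides lie in $\Gr$. Set
\[
\lambda_v:=\begin{cases}\pi/\omega_v,&\text{if the two sides have the same type},\\ \pi/(2\omega_v),&\text{otherwise},\end{cases}
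\qquad \lambda_*:=\min\{1,\min_v\lambda_v\}.
\]
Note that $\lambda_v>1/4$.

We absorb the prescribed density into the Hamiltonian, let $t$ denote the time remaining, and normalize $\sigma^2/2=1$. The terminal cost thus becomes an initial datum. On $Q:=[0,T]\times\overline\Omega$ the problem is
\begin{equation}\label{eq:hjb}
\begin{aligned}
&\partial_tu-\Delta u+H(t,x,\nabla u)=0&&\text{in }(0,T]\times\Omega,\\
&\partial_\nu u=0&&\text{on }(0,T]\times\Gr,\\
&u=g&&\text{on }(\{0\}\times\overline\Omega)\cup([0,T]\times\Ga).
\end{aligned}
\end{equation}
For $X=(t,x)$ we use the parabolic distance $|X-X'|:=\max\{|t-t'|^{1/2},|x-x'|\}$, the cylinders $Q_s(X):=\{X'\in Q:|X'-X|<s\}$, and the corresponding H\"older spaces $C^\alpha(Q)$. The symbol $D^j$ denotes spatial derivatives.

\paragraph{Singular set.}
A \emph{piece} $F$ is either a single reflecting vertex or the set $\overline{\Ga}$, if that is nonempty. The pieces are disjoint compact sets with union $\Sigma:=\Gc\cup\overline{\Ga}$. Write $r_v,r_F,r_\Sigma$ for the distances to $v,F,\Sigma$, and put
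\[
\lambda_F:=\inf_{v\in F\cap\Gc}\lambda_v,\qquad d(t,x):=\min\{1,\sqrt t,r_\Sigma(x)\}.
\]

\paragraph{Solution concept.}
A solution is a function $u\in C(Q)$ that is of class $C^{1,2}$ on $\{d>0\}$ and satisfies \eqref{eq:hjb} pointwise. Existence and uniqueness are proved in Proposition~\ref{prop:reg}. Such a function is a bounded viscosity solution in the sense of \cite{WP}, so it is their solution whenever their theorem applies.

\section{Meshfree HJB solver}\label{sec:scheme}

Let $\mathcal X_h\subset\overline\Omega$ be a finite cloud. The parameter $h$ bounds the stencil lengths, so for the families of \cite{WP} it is a fixed multiple of the fill distance. Let $\Delta t:=T/N$, $t_n:=n\Delta t$ and $D_tU^n:=(U^n-U^{n-1})/\Delta t$.

\subsection{Links and inward cones}

Fix $c_0\in(0,1)$. On $\Gamma_*:=\Gr\cup\Gc$ define the cones
\[
\cK(\xi):=\{-s\nu(\xi):s\ge0\}\quad(\xi\in\Gr),\qquad
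\cK(v):=\{k:k\cdot e_v\ge c_0|k|\}\quad(v\in\Gc),
\]
and the boundary operator
\[
\cN\phi(\xi):=\min\{-k\cdot\nabla\phi(\xi):k\in\cK(\xi),\ |k|=1\}.
\]
It equals $\partial_\nu\phi$ on $\Gr$. It is superadditive and positively homogeneous, and $\cN\phi\ge-|\nabla\phi|$.

\begin{definition}[Link]
A \emph{link} at a node $x$ is a triple $(y,z,k)$ with $y=x+z+k\in\mathcal X_h$ and $|z|,|k|\le h$, such that either $k=0$, or $k\in\cK(\xi)$ for some $\xi\in\Gamma_*$ with $|\xi-x|\le h$.
\end{definition}

A physical neighbor has $k=0$. For a mirror image, $x+z$ is the ghost, $y$ is its source and $k$ is the fold that leads from one to the other.

\subsection{Rows and the discrete HJB system}

\begin{definition}[Admissible rows]\label{def:rows}
For $1\le n\le N$, a node $x$ carries one of the following rows.
\begin{enumerate}
\item[(a)] A \emph{dynamic row} has finitely many links $(y_l,z_l,k_l)$ and weights $L_l\ge0$ with
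\begin{equation}\label{eq:moments}
\sum_lL_lz_l=0,\qquad\sum_lL_lz_lz_l^{\top}=2\,\mathrm{Id}.
\end{equation}
With $\Delta_hW(x):=\sum_lL_l(W(y_l)-W(x))$ and a discrete Hamiltonian $H_h^n$, it reads
\begin{equation}\label{eq:scheme}
D_tU^n(x)-\Delta_hU^n(x)+H_h^n[U^n](x)=0.
\end{equation}
\item[(b)] A \emph{data row} prescribes $U^n(x)$. It requires $\dist(x,\Ga)\le h$.
\item[(c)] A \emph{copy row} reads $U^n(x)=U^n(y)$, where $(y,0,k)$ is a link with $k\neq0$ and $y$ is dynamic.
\end{enumerate}
The values $U^0$ are prescribed at all nodes.
\end{definition}

\begin{definition}[Upwind consistency]\label{def:upwind}
The discrete Hamiltonian is \emph{upwind consistent} with $H$, with constant $C_H$ and defect $\eta\ge0$, if for each $n$ there is $t_n'\in[t_{n-1},t_n]$ with the following property. At every dynamic node, for all $W$, $p\in\R^2$, $\theta\ge0$ and either sign, the inequalities
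\[
\pm\big(W(y_l)-W(x)-p\cdot z_l\big)\le\theta|z_l|\quad\text{for all }l
\]
imply
\[
\pm\big(H_h^n[W](x)-H(t_n',x,p)\big)\ge-C_H(1+|p|+\theta)\theta-\eta .
\]
\end{definition}

\subsection{The rows of Wang and Peng}

In \cite{WP}, $H(X,p)=\sup_a\{-b(X,a)\cdot p-\mathcal L(X,a)\}$. A complete fan writes each drift as $b=\sum_lc_l(b)z_l$, with $c_l\ge0$ and $\sum_lc_l|z_l|\le C_\theta|b|$ \cite[Lem.~3.5]{WP}. The discrete Hamiltonian is
\begin{equation}\label{eq:fan}
H_h^n[W](x)=\sup_a\Big\{-\sum_lc_l(b)\big(W(y_l)-W(x)\big)-\mathcal L\Big\},
\end{equation}
with $b$ and $\mathcal L$ evaluated at $(t_{n-1},x,a)$. We say that these rows \emph{point inward} if two conditions hold.
\begin{enumerate}
\item[(I1)] Each reflection that forms a ghost is applied to a point on the inner side of the mirror line.
\item[(I2)] A node $x$ copied near the vertex $v$ has a source $y$ with $y-x\in\cK(v)$.
\end{enumerate}
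Condition (I1) is the sign convention $s_{ij}\ge0$ of \cite[Sec.~3.2]{WP}. Condition (I2) is a restriction, since \cite{WP} accepts any nearby dynamic source. It cannot simply be dropped from Definition~\ref{def:rows}: if all neighbors of a dynamic node copy that node, its row decouples from the rest of the cloud.

\begin{proposition}[Admissibility]\label{prop:adm}
\leavevmode
\begin{enumerate}
\item[(i)] Inward-pointing rows of \cite{WP} on a family with local support are admissible, for small $c_0$ and with $h$ a fixed multiple of the fill distance. Under the hypotheses of \cite[Thm.~4.4]{WP}, such rows exist at all nodes once $h$ is small.
\item[(ii)] If $|H(X,p)-H(X,q)|\le C(1+|p|+|q|)|p-q|$, then \eqref{eq:fan} is upwind consistent with zero defect. So is a finite-valued infimum of such Bellman Hamiltonians with a common constant, discretized by the infimum of the expressions \eqref{eq:fan}.
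\end{enumerate}
\end{proposition}

\begin{proof}[Sketch]
A fold is a nonnegative combination of inward normals, and the copy sources constructed in \cite{WP} are reached by a walk along $e_v$. For (ii), nearly optimal drifts at $p$ have size $O(1+|p|)$. The proof is in Appendix~\ref{app:adm}.
\end{proof}

Reflection across a tangent line of a curved wall also produces links. Outside the geometry of \cite[Thm.~4.4]{WP}, we take the existence of the rows as a hypothesis, which can be checked node by node.

\section{Error bounds at a prescribed density}\label{sec:main}

\paragraph{Standing hypotheses.}
Fix $\alpha\in(0,1]$, $C_H>0$ and $\eta\ge0$.
\begin{enumerate}
\item[(H1)] \emph{Data.} $g\in C^\alpha(Q)$. In particular, the terminal cost and the exit datum are compatible.
\item[(H2)] \emph{Hamiltonian.} For all $X,X'\in Q$ and $p,q\in\R^2$,
\begin{gather*}
|H(X,0)|\le C_H,\qquad |H(X,p)-H(X,q)|\le C_H(1+|p|+|q|)|p-q|,\\
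|H(X,p)-H(X',p)|\le C_H(1+|p|^2)|X-X'|^\alpha .
\end{gather*}
\item[(H3)] \emph{Rows.} Every node carries an admissible row.
\item[(H4)] \emph{Consistency.} The discrete Hamiltonian is upwind consistent with constant $C_H$ and defect $\eta$. Moreover, $|U^n(x)-g(t_n,x)|\le\eta$ for $n=0$ and on data rows.
\end{enumerate}
Moving the exit datum to nearby nodes costs $\eta=O(h^\alpha)$. For a separable Hamiltonian with a Lipschitz coupling, $\eta$ also accounts for a uniform error in the density.

Constants $c,C$ depend only on the geometry, $T$, $c_0$, $C_H$, $\|g\|_{C^\alpha}$ and the exponents. We write $a\simeq b$ for $cb\le a\le Cb$.

\begin{proposition}[Existence and weighted regularity]\label{prop:reg}
Under \textup{(H1)} and \textup{(H2)}, problem \eqref{eq:hjb} has a unique solution $u$. Let $0<\gamma<\beta<\min\{\alpha,2\lambda_*\}$ with $\beta\neq\lambda_v$ for all $v$, and set
\[
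\cS:=\{F:\lambda_F<\beta\},\qquad m_j:=d^{\beta-j}+\sum_{F\in\cS}r_F^{\lambda_F-j}.
\]
Then, for $X=(t,x)\in Q$ and $0<s\le1$,
\begin{equation}\label{eq:osc}
|u(t,x)-u(t',x)|\le C|t-t'|^{\beta/2},\qquad
\osc_{Q_s(X)}u\le C\Big(s^\beta+\sum_{F\in\cS}s\,(r_F+s)^{\lambda_F-1}\Big).
\end{equation}
Where $d>0$, with seminorms in one variable taken over $Q_{cd}(X)$,
\begin{equation}\label{eq:weighted}
\begin{aligned}
|D^ju|&\le Cm_j\quad(j=1,2),&\qquad [D^2u]_{x,\gamma}&\le Cm_{2+\gamma},\\
|\partial_tu|&\le Cd^{\beta-2},&[\partial_tu]_{t,\gamma/2}&\le Cd^{\beta-2-\gamma}.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}[Sketch]
The De Giorgi estimate gives a small H\"older exponent. Because $H$ is quadratic, the linear theory doubles this exponent at each step. A dyadic sum of solutions of the heat equation then gives the exponents $\lambda_v$ without loss. See Appendix~\ref{app:reg}.
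\end{proof}

Put $\ell_v(x):=\log\big(2+1/(|x-v|+h)\big)$ at a reflecting vertex and $\ell_v:=1$ at any other vertex.

\begin{theorem}[Pointwise error bound]\label{thm:main}
Let $\Omega$ be as in Section~\ref{sec:formulation}, assume \textup{(H1)}--\textup{(H4)}, and let $0<\gamma<\min\{\alpha,2\lambda_*\}$. There are $C,h_0>0$ such that, for $h,\Delta t\le h_0$, every discrete solution satisfies
\begin{equation}\label{eq:main}
|U^n(x)-u(t_n,x)|\le C\Big(h^\gamma+\Delta t^{\gamma/2}+\sum_{v\in\Gc}h^{\lambda_v}\ell_v(x)\Big)+(1+T)\eta
\end{equation}
for all $x\in\mathcal X_h$ and $0\le n\le N$.
\end{theorem}

\begin{proof}[Sketch]
We smooth $u$ within distance $\eps\simeq h$ of $\Sigma$. Near a vertex, the residual of the smoothed function is at most $C\eps^{\lambda_v+\mu}(r_v+\eps)^{-2-\mu}$ for a small $\mu>0$. A stationary barrier of size $\eps^{\lambda_v}\ell_v$ absorbs it. The barrier has $\cN>0$, so folds contribute with a favorable sign and a copied node cannot be a contact point. A second, bounded barrier absorbs the singular drift and the remaining errors. See Appendices~\ref{app:barriers}, \ref{app:smooth} and~\ref{app:main}.
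\end{proof}

If every junction has angle at most $\pi$, then $2\lambda_*\ge1$ and every $\gamma<\alpha$ is allowed. For the scheme of \cite{WP}, the discrete solution exists and is unique \cite[App.~A.3]{WP}.

\begin{corollary}[Continuous data]\label{cor:continuous}
Assume the hypotheses of \cite[Thm.~4.4]{WP}, with inward-pointing rows. Then the viscosity solution $u$ extends continuously to the reflecting vertices, and $U\to u$ uniformly on compact subsets of
\[
(0,T]\times\big(\overline\Omega\setminus(\Gc\cap\overline{\Ga})\big)\qquad\text{as }(h,\Delta t)\to0.
\]
If the imposed data converge uniformly to the values of one function $g\in C(Q)$, then $u\in C(Q)$ and the convergence is uniform on $Q$.
\end{corollary}

\begin{proof}[Sketch]
The coefficient of $\eta$ in \eqref{eq:main} does not depend on any H\"older constant, so we may approximate $H$ and $g$. See Appendix~\ref{app:continuous}.
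\end{proof}

\section{Exact solutions and lower bounds}\label{sec:sharp}

Fix a vertex $v$ with $\lambda:=\lambda_v<1$. Use a complex coordinate in which $v=0$ and the sector is $\{0<\arg x<\omega_v\}$, with a reflecting side, if there is one, on the positive real axis. Let $S:=\operatorname{Re}x^\lambda$ in that case, and $S:=\operatorname{Im}x^\lambda$ if both sides absorb. With $r=|x|$ and a smooth cutoff $\chi$ of small support that equals $1$ near $0$, set
\begin{equation}\label{eq:exact}
u(t,x):=\chi(r)\Big(t+\frac{r^2}{4\lambda+4}\Big)S(x),\qquad f:=\partial_tu-\Delta u,\qquad g(t,x):=u(0,x).
\end{equation}
Since $\Delta(r^2S)=(4\lambda+4)S$, the function $f$ vanishes near $v$ and is smooth. The datum $g$ is Lipschitz, and $u$ solves \eqref{eq:hjb} with $H=-f$. We discretize with $H_h^n=-f(t_n,\cdot)$ and impose the values of $g$. Sampling $f$ at $t_{n-1}$ instead changes $U$ by $O(\Delta t)$.

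\begin{theorem}[Sharpness of the corner terms]\label{thm:sharp}
Let $\lambda_v<1$, and take any family satisfying \textup{(H3)} in which every point of $\Omega$ is within $h$ of a node. There are $K,c,C>0$ with the following property. For small $h$, the Laplacian rows in one disc contained in $B(v,2Kh)$ can be replaced by rows that satisfy \eqref{eq:moments}, with positive weights on five visible physical neighbors within distance $Kh$, so that for the problem \eqref{eq:exact} and every $\Delta t$:
\begin{enumerate}
\item[(i)] $\max_{n,x}|U^n(x)-u(t_n,x)|\ge c\,h^{\lambda_v}$;
\item[(ii)] if $v$ is reflecting, then $U^N(x)-u(T,x)\ge h^{\lambda_v}\big(\ell_v(x)-C\big)$ at every node.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
A skew stencil has a truncation error of one sign and of order $h^{\lambda_v-2}$ on $S$, which gives (i). At a reflecting vertex, this error acts as a source of mass $h^{\lambda_v}$ with a logarithmic Neumann potential. For large $K$ it outweighs the errors of all other rows. See Appendix~\ref{app:sharp}.
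\end{proof}

The altered family satisfies (H3) with $Kh$ in place of $h$. Each new row is the only solution of \eqref{eq:moments} on its stencil, so it is the row that the quadratic program of \cite{WP} returns for that initial stencil. By (ii), the error is at least $\frac12h^{\lambda_v}\ell_v(x)$ on a fixed neighborhood of a reflecting re-entrant corner. Thus the order $h^{\lambda_v}$ cannot be improved even on compact sets that avoid the vertices.

\section{Conclusion}

For H\"older compatible data and inward-pointing rows, one HJB solve converges at all nodes, with the rate \eqref{eq:main}. Each corner enters through its singular exponent, and a reflecting re-entrant corner costs one more logarithm. The lower bounds are worst-case statements over stencils, so a particular cloud may do better. We do not claim that the terms $h^\gamma$ and $\Delta t^{\gamma/2}$ are optimal.

Three questions are not settled here: rates for incompatible terminal and exit data, the existence of rows at curved walls and non-flat junctions, and the convergence of the coupled particle iteration.

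\appendix

\section{Discrete constructions}

\subsection{Proof of Proposition~\ref{prop:adm} (admissibility)}\label{app:adm}

\emph{Rows.} All stencil lengths in \cite{WP} are bounded by a fixed multiple of the fill distance $h_{\mathrm f}$. Rows of type (P) have $k_l=0$, and rows of type (D) are data rows. The augmented weights of a mirror row satisfy \eqref{eq:moments} before folding. By (I1), one reflection gives $k=-2s\nu(\xi)$ with $s\ge0$, where $\xi$ lies on a face within reach. Successive reflections in the two faces at $v$ give a nonnegative combination of their inward normals. Both normals have inner product $\sin(\omega_v/2)$ with $e_v$, so $k\in\cK(v)$ if $c_0\le\sin(\omega_v/2)$. Copy rows are admissible by (I2).

Under the hypotheses of \cite[Thm.~4.4]{WP}, every node outside an $O(h_{\mathrm f})$-neighborhood of $\Gc$ receives a row. Its pool ball meets the boundary in at most one chord, so (I1) holds. For a refused node near $v$, \cite[App.~B.12]{WP} reaches a dynamic node by a bounded number of steps. Each step has length at most $C_\delta h_{\mathrm f}$ and gains at least $(c_\delta/2-1)h_{\mathrm f}$ along $e_v$, where $c_\delta>2$ and $C_\delta$ are the local-support constants. This source satisfies (I2) if $c_0\le(c_\delta/2-1)/C_\delta$.

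\emph{Hamiltonian.} We suppress $X$. With the lower sign in Definition~\ref{def:upwind},
\[
H_h^n[W]\le\sup_a\{-b\cdot p+C_\theta\theta|b|-\mathcal L\}=\sup_{|q-p|\le C_\theta\theta}H(q)\le H(p)+C(1+|p|+\theta)\theta.
\]
With the upper sign, let $0<\delta\le1$ and choose $a$ with $-b\cdot p-\mathcal L\ge H(p)-\delta$. If $b\neq0$, then $H(p-b/|b|)\ge H(p)-1+|b|$, so $|b|\le C(1+|p|)$. Hence $H_h^n[W]\ge H(p)-\delta-C(1+|p|)\theta$, and we let $\delta\to0$. Both bounds pass to an infimum. \qed

\subsection{One-sided consistency}

Any $x,y\in\overline\Omega$ are joined in $\overline\Omega$ by a path of length at most $C|x-y|$. So there is $C_\Omega$ such that Taylor's formula holds between points at distance at most $2h$, with the remainder measured on $\overline\Omega\cap B(x,C_\Omega h)$.

\begin{lemma}[Rows acting on an oblique function]\label{lem:row}
Let $0<\gamma\le1$, and let $|D^2\phi|\le N_2$ and $[D^2\phi]_\gamma\le N_{2+\gamma}$ on $\overline\Omega\cap B(x,C_\Omega h)$. Put $\theta:=C(hN_2+h^{1+\gamma}N_{2+\gamma})$, with $C$ large depending on $\Omega$. Suppose that $\cN\phi>\theta$ at all points of $\Gamma_*$ within $h$ of the node $x$. If $x$ is dynamic, then
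\[
\Delta_h\phi(x)\le\Delta\phi(x)+Ch^\gamma N_{2+\gamma},\qquad
\phi(y_l)-\phi(x)\le\nabla\phi(x)\cdot z_l+\theta|z_l| .
\]
If $x$ copies $y$, then $\phi(y)<\phi(x)$.
\end{lemma}

\begin{proof}
For a link $(y,z,k)$, expand $\phi(y)$ about $x$ in the displacement $z+k$. The quadratic terms containing $k$ are at most $ChN_2|k|$, and $|z+k|^{2+\gamma}\le C|z|^{2+\gamma}+Ch^{1+\gamma}|k|$. If $k\ne0$, then $k\cdot\nabla\phi(x)\le(ChN_2-\cN\phi(\xi))|k|$. Therefore
\[
\phi(y)-\phi(x)\le\nabla\phi(x)\cdot z+\tfrac12z^\top D^2\phi(x)z+CN_{2+\gamma}|z|^{2+\gamma}+\big(\theta-\cN\phi(\xi)\big)|k|.
\]
The last term is absent if $k=0$ and negative otherwise. The claims follow from \eqref{eq:moments}, which gives $\sum_lL_l|z_l|^2=4$.
\end{proof}

\section{Proofs for the HJB analysis}

For $0<\eps\le\beps\le1$ we use the regularized distances
\[
\rho_F:=r_F+\eps,\qquad\tau:=(t+\beps^2)^{1/2},\qquad\hd:=\min\{1,\tau,r_\Sigma+\eps\}\ge\eps .
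\]
Constants never depend on $\eps$ or $\beps$. We fix a smooth, radial, nonincreasing mollifier $J$ supported in the unit ball, and write $J_s:=s^{-2}J(\cdot/s)$.

\subsection{Barriers}\label{app:barriers}

\begin{lemma}[Barrier at one scale]\label{lem:psi}
Let $0<\mu\le1/8$. For each piece $F$ there is a smooth function $\Psi_\eps^F\ge0$ on $\overline\Omega$ with
\[
-\Delta\Psi_\eps^F\ge\eps^\mu\rho_F^{-2-\mu}-C,\qquad
\cN\Psi_\eps^F\ge\eps^\mu\rho_F^{-1-\mu}-C\ \text{ on }\Gamma_*,\qquad
|D^j\Psi_\eps^F|\le C\rho_F^{-j}\quad(j=1,2,3).
\]
Moreover, $\Psi_\eps^F\le C\log(2+1/\rho_F)$ if $F$ is a reflecting vertex, and $\Psi_\eps^F\le C$ if $F=\overline{\Ga}$.
\end{lemma}

\begin{proof}
\emph{The shifted pole.} Consider the sector $\{|\arg x|\le\omega/2\}$ with bisector $e=(1,0)$. Let $(\varrho,\vartheta)$ be the polar coordinates of $x+e$. Then $\varrho\simeq1+|x|$ and $|\vartheta|<\omega/2<\pi$. The function $\Lambda:=-\log\varrho$ is harmonic. It has $\partial_\nu\Lambda=\sin(\omega/2)\varrho^{-2}$ on both sides and $\nabla\Lambda(0)=-e$. Hence $\cN\Lambda\ge c\varrho^{-2}$ on the reflecting sides and at the apex. As $|x|\to\infty$ along the side $\arg x=\pm\omega/2$, we have $\vartheta\to\pm\omega/2$, and the angular unit vector tends to $\pm\nu$.

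\emph{A reflecting vertex.} Put
\[
\psi:=M\Lambda-\varrho^{-\mu}\cos(\mu\vartheta/2).
\]
Then $-\Delta\psi=\frac34\mu^2\varrho^{-2-\mu}\cos(\mu\vartheta/2)$. On both sides, the normal derivative of $-\varrho^{-\mu}\cos(\mu\vartheta/2)$, multiplied by $\varrho^{1+\mu}$, tends to $\frac\mu2\sin(\mu\omega/4)>0$ at infinity. On the remaining bounded part of the boundary, $M\Lambda$ dominates if $M$ is large. Thus
\begin{equation}\label{eq:model}
-\Delta\psi\ge c\varrho^{-2-\mu},\qquad\cN\psi\ge c\varrho^{-1-\mu},\qquad|D^j\psi|\le C\varrho^{-j}.
\end{equation}

\emph{An endpoint of an exit.} Let the reflecting side, if there is one, be $\arg x=\omega/2$. Put
\[
w:=\varrho^\mu\sin\big(2\mu(\vartheta+\pi)\big)+M\Lambda+M',\qquad\psi:=-1/w.
\]
The argument of the sine stays in a compact subset of $(0,\pi/2)$. So $-\Delta w\ge c\varrho^{\mu-2}$, and the first term has normal derivative at least $c\varrho^{\mu-1}$ far out on the reflecting side. Choose $M$ so that $\cN w\ge c\varrho^{\mu-1}$ on all of that side and at the apex. Then choose $M'$ so that $w\simeq\varrho^\mu$. Since $-\Delta\psi=-w^{-2}\Delta w+2w^{-3}|\nabla w|^2$ and $\cN\psi=w^{-2}\cN w$, the bounded function $\psi$ satisfies \eqref{eq:model}.

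\emph{Localization.} Take $\psi((x-v)/\eps)$ in coordinates with $e=e_v$. At a reflecting vertex add $M\log(1/\eps)$, which gives $-M\log(r_v+\eps)+O(1)$. Multiply by a fixed cutoff that equals $1$ near $v$. On the transition zone of the cutoff, the function and its derivatives are bounded uniformly in $\eps$. After multiplying by a constant and adding a constant, we obtain a function $\Psi_\eps^v\ge0$ that satisfies the three inequalities with $r_v+\eps$ in place of $\rho_F$. It is bounded if $v\in\overline{\Ga}$. This proves the lemma for reflecting vertices.

\emph{The exit.} Let $F=\overline{\Ga}$ and $r:=\min\{1,\dist(\cdot,F\cap\Gc)\}$. For small $c_1$, the set $\{r_F<2c_1r\}$ does not meet $\Gamma_*$, and on it $r_F$ is smooth with bounded derivatives. Choose a cutoff $\chi$ supported in $\{r_F<2c_1r,\ r>\eps/2\}$ and equal to $1$ on $O:=\{r_F<c_1r,\ r>\eps\}$, with $|D^j\chi|\le C(r+\eps)^{-j}$. The function $\Xi:=-\chi\eps^\mu\rho_F^{-\mu}$ vanishes near $\Gamma_*$ and has $|D^j\Xi|\le C\eps^\mu\rho_F^{-\mu-j}$. On $O$,
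\[
-\Delta\Xi=\mu\eps^\mu\rho_F^{-2-\mu}\big(1+\mu-\rho_F\Delta r_F\big)\ge\mu\eps^\mu\rho_F^{-2-\mu}-C.
\]
Outside $O$, and in particular on $\Gamma_*$, we have $\rho_F\simeq r+\eps$. Hence $\Psi_\eps^F:=\mu^{-1}(1+\Xi)+M\sum_{v\in F\cap\Gc}\Psi_\eps^v$ has the stated properties for large $M$.
\end{proof}

\begin{lemma}[Bounded barrier]\label{lem:theta}
Let $0<\kappa<1$. There is a smooth function $\Theta\ge0$ on $Q$ with $\|\Theta\|_{C^\kappa(Q)}\le C$ and
\[
\partial_t\Theta-\Delta\Theta\ge\hd^{\kappa-2},\qquad\cN\Theta\ge\hd^{\kappa-1}\ \text{ on }\Gamma_*,\qquad|D^j\Theta|\le C\hd^{\kappa-j}\quad(j=1,2,3).
\]
The first inequality also holds at $t=t_n$ with $D_t$ in place of $\partial_t$, for every $\Delta t$.
\end{lemma}

\begin{proof}
Take $\mu=1/8$ in Lemma~\ref{lem:psi}, and let $\Theta_1:=\sum_F\sum_ss^\kappa\Psi_s^F$, where $s$ runs over the numbers $2^i\eps\le1$ with $i\ge0$. Then $\Theta_1$ is bounded and $|D^j\Theta_1|\le C\sum_F\rho_F^{\kappa-j}$. In particular $|\nabla\Theta_1|\le C\dist(\cdot,\partial\Omega)^{\kappa-1}$, so $\Theta_1$ is bounded in $C^\kappa$. The terms with $s\simeq\rho_F$ give
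\[
-\Delta\Theta_1\ge c\sum_F\rho_F^{\kappa-2}-C,\qquad\cN\Theta_1\ge c\sum_F\rho_F^{\kappa-1}-C.
\]

For the initial layer, let $\zeta:=-\mathbf 1_\Omega*J_{c\tau}$ with $c$ small. Then $|D^j\zeta|\le C\tau^{-j}$, $|\partial_t\zeta|\le C\tau^{-2}$ and
\[
\nabla\zeta(t,x)=\int_{\partial\Omega}\nu(y)J_{c\tau}(x-y)\,ds(y).
\]
We claim that $\cN\zeta\ge c/\tau$ on $\Gamma_*$. Away from the vertices, this holds because $\nu(x)\cdot\nu(y)\ge1/2$ on the support of the integrand. Near $v$ we have $\nabla\zeta=I_1\nu_1+I_2\nu_2$, where $I_1,I_2$ are the integrals of the kernel over the two sides. At a point of the first side, $I_1\ge c/\tau$, and $0\le I_2\le I_1$ because $J$ is radially nonincreasing. Since $\nu_1\cdot\nu_2=-\cos\omega_v>-1$, the claim holds there. At $v$ itself, $\nabla\zeta=-2I_1\sin(\omega_v/2)e_v$, and the claim holds again.

Put $\Theta_0:=\tau^\kappa(M_0+\zeta)$ with $M_0\ge1$. It satisfies
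\[
\partial_t\Theta_0\ge(\kappa M_0/2-C)\tau^{\kappa-2},\qquad|D^j\Theta_0|\le C\tau^{\kappa-j},\qquad\cN\Theta_0\ge c\tau^{\kappa-1},
\]
with $c,C$ independent of $M_0$. For large $M_0$ we get $\partial_t\Theta_0-\Delta\Theta_0\ge\tau^{\kappa-2}$. The same holds with $D_t$, because $\tau^{\kappa-2}$ decreases in $t$. The bounds $|\Theta_0|\le C\tau^\kappa$, $|\nabla\Theta_0|\le C\tau^{\kappa-1}$ and $|\partial_t\Theta_0|\le C\tau^{\kappa-2}$ give a uniform bound in $C^\kappa(Q)$. Finally take $\Theta:=M'(\Theta_1+M\Theta_0)$ with $M$ and $M'$ large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg} (weighted regularity)}\label{app:reg}

We use two classical facts.
\begin{enumerate}
\item[(E1)] Let $y$ be a bounded weak solution of $\partial_ty-\operatorname{div}(A(x)\nabla y)=f$, with $A$ bounded, measurable and uniformly elliptic, and $|f|\le C(1+|\nabla y|^2)$. Then $y$ is locally H\"older continuous. This holds up to the initial time and up to a Lipschitz Dirichlet boundary if the data are H\"older. The exponent and the norm depend only on these data and on $\sup|y|$ \cite[Chap.~V, Thm.~1.1]{LSU}.
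\item[(E2)] Let $s\le cd(X)$, so that $Q_s=Q_s(X)$ meets the parabolic boundary in at most one smooth reflecting arc. Let $\partial_ty-\Delta y=f$ in $Q_s$ with $\partial_\nu y=0$. The local $L^p$ and Schauder estimates \cite[Chap.~IV]{LSU} give, on $Q_{s/2}$,
\begin{align*}
s|\nabla y|+s^{1+\gamma}[\nabla y]_\gamma&\le C\big(\osc y+s^2\sup|f|\big),\\
s^2|(\partial_ty,D^2y)|+s^{2+\gamma}[(\partial_ty,D^2y)]_\gamma&\le C\big(\osc y+s^2\sup|f|+s^{2+\gamma}[f]_\gamma\big),
\end{align*}
where the right sides are taken over $Q_s$.
\end{enumerate}

Call $w$ \emph{homogeneous} in $Q_R$ if it is a bounded weak solution of the heat equation there, with $\partial_\nu w=0$ on $\Gr$ and with $w=0$ on $\Ga$ and at $t=0$, wherever the cylinder meets these sets. Put $\lambda_v':=\min\{1,\lambda_v\}$, and fix a small $R_0$ depending on the geometry.

\begin{lemma}[Homogeneous solutions]\label{lem:hom}
Let $R\le R_0$, and let $w$ be homogeneous in $Q_R$ with $|w|\le1$. Then, on $Q_{R/2}$ and for $j=1,2,3$,
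\[
|\partial_t^jw|\le CR^{-2j},\qquad|D^jw|\le CR^{-j}\Big(1+\sum_v(r_v/R)^{\lambda_v'-j}\Big).
\]
\end{lemma}

\begin{proof}
If the cylinder meets $t=0$, extend $w$ by zero to negative times. Rescale to $R=1$. Time differences of $w$ are again homogeneous. The energy inequality and Moser's local bound, which needs only the Sobolev inequality of a Lipschitz domain, therefore bound each $\partial_t^jw$ on $Q_{3/4}$. So, at a fixed time, $w$, $\Delta w$ and $\Delta^2w$ are bounded and satisfy the homogeneous boundary conditions.

Near a vertex $v$, the conformal map $Z=(x-v)^{\lambda_v}$ sends the sector to a half disc if the sides have the same type, and to a quarter disc otherwise. It preserves the Dirichlet integral. Even and odd reflections give a weak solution on a disc with $|\Delta_Zw|\le C|Z|^{2/\lambda_v-2}$. If $\lambda_v\le1$, the right side is bounded and $w$ is Lipschitz in $Z$. If $\lambda_v>1$, it lies in $L^p$ for the $p$ with $2-2/p=1/\lambda_v$, so that locally $w\in W^{2,p}\subset C^{1/\lambda_v}$. In both cases $|w(x)-w(v)|\le Cr_v^{\lambda_v'}$, and $w(v)=0$ if a side absorbs.

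A ball about $x$ of radius $s=c\min\{1,\dist(x,\Gc)\}$ meets at most one side. Elliptic estimates on it, first for $\Delta w$ and then for $w$, give $s^j|D^jw(x)|\le C(\sup|w-w_0|+s^2)$. Here $w_0=w(v)$ near a vertex $v$ and $w_0=0$ elsewhere. This is the claim.
\end{proof}

\emph{Step 1: approximation.} Replace $g$ by smooth functions that converge uniformly and are bounded in $C^\alpha$. Replace $H$ by $H(X,\Pi p)$, where $\Pi$ is the projection onto a large ball centered at $0$. This Hamiltonian satisfies (H2) with the same constant, and it is bounded and globally Lipschitz in $p$. The usual contraction argument gives a weak solution $u$, and the maximum principle gives $|u|\le\sup|g|+C_HT$. Put $f:=-H(X,\Pi\nabla u)$. It is bounded, and $|f|\le C(1+|\nabla u|^2)$. The constants in Steps 2--4 do not depend on the approximation.

\emph{Step 2: a first gradient bound.} Flatten a reflecting arc by a shear. At a vertex with a reflecting side, multiply the polar angle by a constant, so that the sector becomes a half plane if both sides reflect and a quarter plane otherwise. These maps are bi-Lipschitz with constant Jacobian. After even reflection, (E1) applies and bounds $u$ in $C^{\kappa_0}(Q)$ for some $\kappa_0>0$. We may take $\kappa_0=2^{-i}\beta$ with an integer $i\ge1$.

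The number $Y:=\sup d^{1-\kappa_0}|\nabla u|$ is finite by (E2), since $f$ is bounded. Applying (E2) with $s=\delta d$ gives
\[
Y\le C\delta^{\kappa_0-1}+C\delta(1+Y^2)\qquad(0<\delta\le c).
\]
With $\delta=c'/(1+Y)$ and $c'$ small, this reads $Y\le C(1+Y)^{1-\kappa_0}+\frac12(1+Y)$. Hence $|\nabla u|\le Cd^{\kappa_0-1}$.

\emph{Step 3: a dyadic decomposition.} Suppose that $|f|\le Cd^{\kappa-2}$, where $0<\kappa\le\beta$ and $\kappa\ne\lambda_v$ for all $v$. Fix $X\in Q$. For $R=2^{-i}R_0$, let $y_R$ be the weak solution of $\partial_ty-\Delta y=f$ in $Q_R(X)$, with $\partial_\nu y=0$ on $\Gr$ and $y=g-g(X)$ on the rest of the parabolic boundary. Since $f$ is bounded, we have $|f|\le4C\hd^{\kappa-2}$ once $\eps=\beps$ is small enough. The weak maximum principle and Lemma~\ref{lem:theta} give
\[
|y_R|\le\osc_{Q_R}g+C\osc_{Q_R}\Theta\le CR^\kappa .
\]
Put $w_{R_0}:=u-g(X)-y_{R_0}$ and $w_R:=y_{2R}-y_R$ for $R<R_0$. Each $w_R$ is homogeneous in $Q_R$ and bounded by $CR^\kappa$. For a dyadic radius $s$,
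\[
u=g(X)+y_s+W_s\quad\text{on }Q_s,\qquad W_s:=\sum_{s\le R\le R_0}w_R.
\]
Summing the bounds of Lemma~\ref{lem:hom} as geometric series, we find on $Q_{s/2}$
\begin{equation}\label{eq:sum}
|\partial_t^jW_s|\le Cs^{\kappa-2j},\qquad
|D^jW_s|\le C\Big(s^{\kappa-j}+\sum_{\lambda_v<\kappa}r_v^{\lambda_v-j}+\sum_{\lambda_v>\kappa}s^{\kappa-\lambda_v'}r_v^{\lambda_v'-j}\Big).
\end{equation}
Now let $s$ be the largest dyadic radius below $cd(X)$. Then the last sum is $O(s^{\kappa-j})$, and (E2) gives $|\nabla y_s|\le Cs^{\kappa-1}$. In particular, $|\nabla u|\le Cd^{\kappa-1}$ if $\kappa<\lambda_*$.

\emph{Step 4: bootstrap.} A bound $|\nabla u|\le Cd^{\kappa/2-1}$ implies $|f|\le Cd^{\kappa-2}$. Since $\beta/2<\lambda_*$, Step 2 and finitely many applications of Step 3 give
\[
|\nabla u|\le Cd^{\beta/2-1},\qquad|f|\le Cd^{\beta-2}.
\]
Apply Step 3 once more, with $\kappa=\beta$. For arbitrary $s$, use $|y_s|\le Cs^\beta$ and integrate \eqref{eq:sum} with $j=1$, in time and along paths in $\overline\Omega$. A term $r_v^{\lambda-1}$ integrates to at most $Cs(r_v+s)^{\lambda-1}$. For $v\in F$ we have $r_v\ge r_F$ and $\lambda_v\ge\lambda_F$. This proves \eqref{eq:osc}.

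In particular $\osc_{Q_s}u\le Cs^{\beta/2}$. So (E2) gives $[\nabla u]_\gamma\le Cd^{\beta/2-1-\gamma}$ on $Q_{cd}$, and (H2) gives $[f]_\gamma\le Cd^{\beta-2-\gamma}$ there. For $s\simeq cd(X)$, the estimates (E2) for $y_s$ and the bounds \eqref{eq:sum} for $W_s$ now prove \eqref{eq:weighted}. For the spatial seminorm we use $d^{1-\gamma}m_3\le m_{2+\gamma}$.

The approximate solutions are thus compact in $C(Q)$ and, by (E2), in $C^{1,2}_{\mathrm{loc}}(\{d>0\})$. A limit solves \eqref{eq:hjb} and satisfies all the bounds.

\emph{Step 5: uniqueness.} Let $u$ be this solution, let $\kappa=\beta/2$, and choose $A$ with $C_H(1+2|\nabla u|)\le Ad^{\kappa-1}$. Let $\Theta$ be a limit in $C^{1,2}_{\mathrm{loc}}(\{d>0\})$ of the barriers of Lemma~\ref{lem:theta} as $\eps=\beps\to0$. With a cutoff $\chi$ of small support that equals $1$ near $0$, put
\[
\psi:=\sum_v\chi(r_v)\log(1/r_v)+M_1\Theta+M_2t\ge0.
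\]
The sum has a bounded Laplacian, a zero normal derivative and a gradient of size $O(1/d)$. Choosing first $M_1$ and then $M_2$ large, we get $\partial_t\psi-\Delta\psi>Ad^{\kappa-1}|\nabla\psi|$ and $\partial_\nu\psi>0$ on $\Gr$. For $\delta>0$, the function $B:=C_H^{-1}\log(1+\delta\psi)$ then satisfies
\[
\partial_tB-\Delta B>Ad^{\kappa-1}|\nabla B|+C_H|\nabla B|^2 .
\]
By (H2), $u+B$ is a strict supersolution of the equation and of the Neumann condition. If $u'$ is another solution, then $u'-u-B$ has a nonpositive upper limit as $d\to0$ and no local maximum in $\{d>0\}$. So $u'\le u+B$, and $\delta\to0$ gives $u'\le u$. The function $u-B$ gives the reverse inequality. \qed

\subsection{The smoothed solution}\label{app:smooth}

It suffices to prove Theorem~\ref{thm:main} for a slightly larger $\gamma$, so we assume $\gamma\ne\lambda_v$ for all $v$. Choose $0<\mu\le\min\{\gamma,1/8\}$ so small that $\beta:=\gamma+\mu<\min\{\alpha,2\lambda_*\}$ and no $\lambda_v$ lies in $[\gamma-\mu,\beta]$. Then $\mu<\lambda_F<\gamma-\mu$ for $F\in\cS$. Let $\beps^2:=\eps^2+\Delta t$ be small, and put
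\[
E:=\beps^\gamma+\sum_{F\in\cS}\eps^{\lambda_F},\qquad
\hat m_j:=\hd^{\beta-j}+\sum_{F\in\cS}\rho_F^{\lambda_F-j},\qquad
\cR_j:=E\hd^{\mu-j}+\sum_{F\in\cS}\eps^{\lambda_F+\mu}\rho_F^{-\mu-j}.
\]
These weights vary by bounded factors over spatial distances of order $\eps$. Term by term,
\begin{equation}\label{eq:weights}
\eps\hat m_{j+1}\le\eps^\gamma\hat m_{j+\gamma}\le\cR_j,\qquad
\eps\cR_2\le\cR_1\le C\min\{E/\hd,\ \hd^{\mu-1}\},\qquad
\hat m_1\le C\hd^{\beta/2-1}\le C\hd^{\mu-1}.
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
There is a function $\tu$ on $Q$ with $|\tu-u|\le CE$ and the following properties.
\begin{enumerate}
\item[(i)] $|D^j\tu|\le C\hat m_j$ for $j=1,2$, and $[D^2\tu]_{x,\gamma}\le C\hat m_{2+\gamma}$ on balls of radius $c\eps$.
\item[(ii)] $\cN(\pm\tu)\ge-C\cR_1$ on $\Gamma_*$.
\item[(iii)] $|D_t\tu-\Delta\tu+H(t_n',x,\nabla\tu)|\le C\cR_2$ at $t=t_n$, for $n\ge1$.
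\end{enumerate}
\end{lemma}

\begin{proof}
Extend $g$ and $H$ constantly in time, and apply Proposition~\ref{prop:reg} on $[0,T+1]$. Put
\[
u^\sharp(t,x):=u(t+\beps^2,x),\qquad
u^\flat(t,x):=\frac1{\eps^2}\int_t^{t+\eps^2}\frac{\int_\Omega J_\eps(x-y)u^\sharp(s,y)\,dy}{\int_\Omega J_\eps(x-y)\,dy}\,ds .
\]
The denominator is bounded below because $\Omega$ is Lipschitz. Let $\chi(x)\in[0,1]$ vanish for $r_\Sigma\le\eps$ and equal $1$ for $r_\Sigma\ge2\eps$, with $|D^j\chi|\le C\eps^{-j}$. Set $\tu:=\chi u^\sharp+(1-\chi)u^\flat$. By \eqref{eq:osc}, $|\tu-u|\le CE$.

Where $r_\Sigma\ge\eps/2$ we have $d(t+\beps^2,x)\simeq\hd(t,x)$. So $u^\sharp$ satisfies \eqref{eq:weighted} there, with $\hd$ and $\hat m_j$ in place of $d$ and $m_j$.

\emph{The layer $r_\Sigma\le3\eps$.} Here $\hd\simeq\eps$. Since the pieces are a positive distance apart, $\eps^j\hat m_j\simeq\eps\hat m_1$ for $1\le j\le3$. In particular $\hat m_j\le C\cR_j$ for $j=1,2$, by \eqref{eq:weights}. By \eqref{eq:osc}, $u^\sharp$ oscillates by at most $C\eps\hat m_1$ on cylinders of radius $\eps$. Hence
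\[
|u^\flat-u^\sharp|\le C\eps\hat m_1,\qquad|D^ju^\flat|\le C\hat m_j\quad(j=1,2,3),\qquad|\partial_tu^\flat|\le C\eps^{\beta-2}.
\]
This gives (i) and (ii) in the layer. Each of the three terms in (iii) is at most $C\hat m_2\le C\cR_2$, because $|H(\cdot,\nabla\tu)|\le C\hd^{\beta-2}$.

\emph{The region $r_\Sigma>2\eps$.} Here $\tu=u^\sharp$, so (i) holds and $\partial_\nu\tu=0$ on $\Gr$. By the equation, the expression in (iii) equals
\[
(D_tu^\sharp-\partial_tu^\sharp)+\big(H(t_n',x,\nabla u^\sharp)-H(t_n+\beps^2,x,\nabla u^\sharp)\big).
\]
The second bracket is at most $C\beps^\alpha\hd^{\beta-2}\le C\cR_2$ in absolute value. Since $\Delta t\le\beps^2$, the weight $\hd$ varies by a bounded factor over one time step. If $\hd\ge C\beps$, the first bracket is at most $C\Delta t^{\gamma/2}\hd^{\mu-2}$ by \eqref{eq:weighted}. Otherwise it is at most $C\hd^{\beta-2}\le C\beps^\gamma\hd^{\mu-2}$. Both bounds are at most $C\cR_2$.
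\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (pointwise error bound)}\label{app:main}

\emph{Step 1: the comparison function.} By Lemma~\ref{lem:smooth} and \eqref{eq:weights}, there is $A$ with
\[
C_H\big(1+2|\nabla\tu|+\hd^{\mu-1}\big)\le A\hd^{\mu-1}.
\]
Take $\Theta$ from Lemma~\ref{lem:theta} with $\kappa=\mu$, and set
\[
B:=\sum_{F\in\cS}\eps^{\lambda_F}\Psi_\eps^F+E(1+M_1\Theta+M_2t).
\]
Then $A\hd^{\mu-1}|\nabla B|\le CAE(\hd^{\mu-2}+M_1\hd^{2\mu-2})$. Choose $M_1$ large enough to absorb the first of these terms and the additive constants of Lemma~\ref{lem:psi}, with $2E\hd^{\mu-2}$ to spare. Then choose $M_2$ so that $CAM_1\hd^{2\mu-2}\le\hd^{\mu-2}+M_2$. Lemmas~\ref{lem:psi} and~\ref{lem:theta} give
\begin{equation}\label{eq:B}
D_tB-\Delta B-A\hd^{\mu-1}|\nabla B|\ge\cR_2,\qquad\cN B\ge\cR_1,\qquad\eps|D^{j+1}B|\le C\cR_j\quad(j=1,2).
\end{equation}
They also give
\begin{equation}\label{eq:gradB}
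|\nabla B|\le C\Big(\beps^\gamma+\sum_{F\in\cS}\eps^{\lambda_F-\mu}\Big)\hd^{\mu-1}.
\end{equation}
For a large number $M$, put
\[
\eps:=Mh,\qquad\phi:=\tu+MB+(1+t)\eta.
\]
The constants $C$ in Steps 2 and 3 do not depend on $M$. Once $M$ is fixed, we take $h_0$ so small that $\beps$ is small and that \eqref{eq:gradB} gives $M|\nabla B|\le\hd^{\mu-1}$.

\emph{Step 2: the rows applied to $\phi$.} Fix a node $x$ and a level $n\ge1$. For large $M$ we have $C_\Omega h\le c\eps$. In the notation of Lemma~\ref{lem:row}, we obtain from Lemma~\ref{lem:smooth}(i), \eqref{eq:weights} and \eqref{eq:B} that
\[
hN_2\le C\big(h\hat m_2+\eps\sup|D^2B|\big)\le C\cR_1,\qquad
h^\gamma N_{2+\gamma}\le C\big(h^\gamma\hat m_{2+\gamma}+\eps\sup|D^3B|\big)\le C\cR_2.
\]
Hence $\theta\le C\cR_1$. On the other hand, $\cN\phi\ge(M-C)\cR_1$ on $\Gamma_*$. So Lemma~\ref{lem:row} applies if $M$ is large. Moreover, by \eqref{eq:weights},
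\begin{equation}\label{eq:fanerror}
(1+|\nabla\phi|+\theta)\theta\le C\hd^{\mu-1}\,E/\hd\le C\cR_2 .
\end{equation}

\emph{Step 3: the contact point.} Suppose that $U-\phi$ has a positive maximum over the grid, attained at $(t_n,x)$. For $n=0$ and on data rows, \eqref{eq:osc} and (H1) give $|u-g|\le CE$. There $U-\phi\le(C-M)E<0$ by (H4). If $x$ copies $y$, Lemma~\ref{lem:row} shows that $U-\phi$ is strictly larger at $(t_n,y)$. So $n\ge1$ and $x$ is dynamic.

At the maximum, $D_tU\ge D_t\phi$ and $U^n(y_l)-U^n(x)\le\phi(t_n,y_l)-\phi(t_n,x)$ for all $l$. We use \eqref{eq:scheme}, Lemma~\ref{lem:row}, upwind consistency with $p=\nabla\phi$, and \eqref{eq:fanerror}. They give the first inequality in
\begin{align*}
0&\ge D_t\phi-\Delta\phi+H(t_n',x,\nabla\phi)-\eta-C\cR_2\\
&\ge\big(D_t\tu-\Delta\tu+H(t_n',x,\nabla\tu)\big)+M\big(D_tB-\Delta B-A\hd^{\mu-1}|\nabla B|\big)-C\cR_2\\
&\ge(M-C)\cR_2 .
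\end{align*}
The second follows from (H2) and the choice of $A$, and the third from Lemma~\ref{lem:smooth}(iii) and \eqref{eq:B}. For large $M$ this is a contradiction.

\emph{Step 4: conclusion.} Fix such an $M$. We have shown that $U-u\le CE+MB+(1+T)\eta$. By the upper bounds in Lemmas~\ref{lem:psi} and~\ref{lem:theta}, this is at most the right side of \eqref{eq:main}. The hypotheses are unchanged when $U,u,g,H(X,p),H_h^n[W]$ are replaced by $-U,-u,-g,-H(X,-p),-H_h^n[-W]$. This gives the lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:continuous} (continuous data)}\label{app:continuous}

The hypotheses of \cite[Thm.~4.4]{WP} include that $H$ is convex in $p$, that $H\le C(1+|p|^2)$, and that
\[
|H(X,p)-H(X',p)|\le\omega(|X-X'|)+L|X-X'||p|
\]
for a modulus $\omega$ and a constant $L$. Since $H(p)\ge2H(0)-H(-p)$, we have $|H|\le C(1+|p|^2)$. Convexity then gives the first line of (H2). Given $\eta>0$, choose $K_\eta$ with $\omega(s)\le\eta+K_\eta s$ for $s\le\operatorname{diam}Q$, and put
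\[
H_\eta(X,p):=\min_{X'\in Q}\big\{H(X',p)+(K_\eta+L|p|)|X-X'|\big\}.
\]
Then $H-\eta\le H_\eta\le H$, and $H_\eta$ satisfies (H2) with $\alpha=1$. By Proposition~\ref{prop:adm}, the scheme is upwind consistent with $H_\eta$ with defect $\eta$.

Suppose first that the imposed data converge uniformly to $g\in C(Q)$. Choose a Lipschitz function $g_\eta$ within $\eta/2$ of $g$, and let $u_\eta$ solve \eqref{eq:hjb} with $H_\eta$ and $g_\eta$. Theorem~\ref{thm:main} gives
\[
\limsup_{(h,\Delta t)\to0}\ \max|U-u_\eta|\le(1+T)\eta .
\]
The grids become dense in $Q$, so $(u_\eta)$ is Cauchy in $C(Q)$ as $\eta\to0$, and $U$ converges uniformly to its limit. By \cite[Thm.~4.4]{WP}, the limit is $u$.

In general, \cite[App.~B.12]{WP} shows that the half-relaxed limits of $U$ coincide off the vertices and off $\{0\}\times\overline{\Ga}$. So $u$ is continuous there, and $U\to u$ locally uniformly. Let $v$ be a reflecting vertex. Cut a small polygon $\Omega'$ with apex $v$ out of the sector at $v$, and declare its new sides absorbing. Regard the nodes of $\overline{\Omega'}$ within $2h$ of the new sides as data rows, with the values of $U$ as data. This gives admissible rows on $\Omega'$, with $2h$ in place of $h$. The data converge uniformly to the values of a continuous function. The argument above, applied on $\Omega'$, shows that $U$ converges uniformly on $[0,T]\times\overline{\Omega'}$ to a continuous limit. \qed

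\subsection{Proof of Theorem~\ref{thm:sharp} (sharpness)}\label{app:sharp}

\emph{Step 1: a skew stencil.} In complex notation, take the offsets $z_l=2,\,-1+i,\,-1-i,\,i,\,-i$ with the weights $L_l=\frac13,\frac13,\frac13,\frac23,\frac23$. Then
\[
\sum L_lz_l=\sum L_lz_l^2=0,\qquad\sum L_l|z_l|^2=4,\qquad\sum L_lz_l^3=4.
\]
The first three identities are \eqref{eq:moments}. A quadratic polynomial that vanishes at $0$ and $\pm i$ is $\operatorname{Re}z$ times an affine function. If it also vanishes at the non-collinear points $2$ and $-1\pm i$, it is zero. So the linear system \eqref{eq:moments} for the five weights is nonsingular, and its solution stays positive when the offsets are slightly perturbed.

Write $S=\operatorname{Re}\Phi$ with $\Phi$ holomorphic. Since $0<\lambda<1$, we have $\Phi'''(e_v)\neq0$. Rotate the offsets so that $\Phi'''(e_v)\sum L_lz_l^3>0$, and scale them by a small $\delta>0$. The resulting row, applied to $S$ at $e_v$, gives $c\delta+O(\delta^2)>0$. By continuity, it gives at least some $c_1>0$ for all centers in a small disc $D$ about $e_v$ and all sufficiently small perturbations of the offsets.

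Let $R:=Kh$. At each node $x\in RD$, use the nodes nearest to the five points $x+R\delta z_l$. After scaling by $R$, the offsets are perturbed by at most $1/K$. For large $K$ the new rows therefore have positive weights and radius at most $3\delta R$, and they satisfy $\sum_lL_l\le CR^{-2}$ and $\Delta_hS\ge c_1R^{\lambda-2}$. Any such row has $|\Delta_h\phi|\le C\sup|D^2\phi|$. Hence
\begin{equation}\label{eq:signed}
\Delta_hu-\Delta u\ge c_1t_nR^{\lambda-2}-CR^\lambda\qquad\text{on the new rows}.
\end{equation}

\emph{Step 2: proof of (i).} Since $u$ is affine in $t$, the error $V:=U-u$ satisfies $D_tV-\Delta_hV=\Delta_hu-\Delta u$. For large $K$, the disc $RD$ contains a node. At that node, multiply by $\Delta t$ and sum over $n$. By \eqref{eq:signed},
\[
(2+CTR^{-2})\max|V|\ge\tfrac12c_1T^2R^{\lambda-2}-CR^\lambda,
\]
which is (i).

\emph{Step 3: a barrier for both kinds of rows.} From now on $v$ is reflecting. We choose the constants in the order $M_1,\delta,c_2,M,K$, with $K\ge8M$, and then take $h$ small. Let $\mu:=\min\{1/8,1-\lambda\}$, $\eps:=Mh$, $\beps:=R$, $F:=\{v\}$ and $\rho:=r+\eps$. With $\Theta$ from Lemma~\ref{lem:theta} for $\kappa=\mu$, redefine
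\[
\cR_j:=R^\lambda\hd^{\mu-j}+\eps^{\lambda+\mu}\rho^{-\mu-j},\qquad
B:=\eps^\lambda\big(\Psi_\eps^F+\Psi_R^F\big)+R^\lambda(1+M_1\Theta).
\]
For large $M_1$, Lemmas~\ref{lem:psi} and~\ref{lem:theta} give
\[
D_tB-\Delta B\ge\cR_2+\eps^\lambda R^\mu(r+R)^{-2-\mu},\qquad\cN B\ge\cR_1,\qquad\eps|D^{j+1}B|\le C\cR_j\quad(j=1,2).
\]
On $R/2\le r\le2R$ we have $\hd\simeq R$. With $P:=R^{\lambda+\mu-2}+\eps^\lambda R^{-2}$, it follows that $D_tB-\Delta B\ge cP$ and $|D^3B|\le CP/R$ there. These constants do not depend on $\delta$, $M$ or $K$. The truncation error of a new row on $B$ is at most $C\delta P$. So we can fix $\delta$ in Step 1 such that
\begin{equation}\label{eq:Bwide}
D_tB-\Delta_hB\ge cR^{\lambda+\mu-2}\qquad\text{on the new rows}.
\end{equation}

\emph{Step 4: the logarithmic potential.} Take $0\le\varphi\in C_c^\infty(D)$ with integral $1$. On the infinite sector, put
\[
G_1(x):=-\frac1{2\pi}\int\Big(\log\big|x^\lambda-y^\lambda\big|+\log\big|x^\lambda-\overline{y^\lambda}\big|\Big)\varphi(y)\,dy .
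\]
The map $x\mapsto x^\lambda$ sends the sector conformally onto the upper half plane. Hence $-\Delta G_1=\varphi$, $\partial_\nu G_1=0$, and
\[
G_1=-\tfrac\lambda\pi\log(1+r)+O(1),\qquad|D^jG_1|\le C\min\{r^\lambda,1\}\,r^{-j}\quad(j=1,2,3).
\]
With the cutoff of \eqref{eq:exact}, set $G:=\chi(r)\big(G_1(x/R)-\frac\lambda\pi\log R\big)$. Then $\partial_\nu G=0$, and uniformly in $R$,
\[
G=\tfrac\lambda\pi\log\frac1{r+R}+O(1),\qquad-\Delta G=R^{-2}\varphi(x/R)+O(1),\qquad R^\lambda|D^jG|\le Cr^{\lambda-j}.
\]
Let $\hat u:=u+c_2R^\lambda tG$ with $0<c_2\le1$. Using a radial cutoff at scale $\eps$, let $\tu$ equal $\hat u(t,v)$ for $r\le\eps$ and $\hat u$ for $r\ge2\eps$. Then $\tu$ is affine in $t$, and
\[
|\tu-\hat u|\le C\eps^\lambda,\qquad\cN(\pm\tu)=0\ \text{ on }\Gamma_*,\qquad\eps|D^{j+1}\tu|\le C\eps\rho^{\lambda-j-1}\le C\cR_j\quad(j=1,2).
\]
Outside $RD$ we also have $|D_t\tu-\Delta\tu-f|\le C\cR_2$. Indeed, $R^\lambda(|G|+1)\le CR^\lambda\hd^{\mu-2}$, and the cutoff at scale $\eps$ contributes $O(\eps^{\lambda-2})$ on $r\le2\eps$. None of these constants depends on $M$ or $K$.

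\emph{Step 5: proof of (ii).} Put $\phi:=\tu-MB$. On the new rows, \eqref{eq:signed} and \eqref{eq:Bwide} give
\[
D_t\phi-\Delta_h\phi-f\le(Cc_2-c_1)t_nR^{\lambda-2}+CR^\lambda\log(1/R)-cR^{\lambda+\mu-2},
\]
which is negative for $c_2\le c_1/C$ and small $h$. On the other rows, apply Lemma~\ref{lem:row} to $-\phi$ with $\gamma=1$. As in Appendix~\ref{app:main}, $\theta\le C\cR_1$ and $hN_3\le C\cR_2$, while $\cN(-\phi)\ge M\cR_1$. So for a large $M$ independent of $K$, we have
\[
D_t\phi-\Delta_h\phi-f\le(C-M)\cR_2<0
\]
on the remaining dynamic rows, and $\phi(y)>\phi(x)$ whenever $x$ copies $y$. For $n=0$ and on data rows, $\hat u=g$, so $\phi\le g+C\eps^\lambda-MR^\lambda<U$. Thus $\phi-U$ has no positive maximum, and $U\ge\phi$.

Finally, $G\ge\frac\lambda\pi(\ell_v-\log K)-C$ and $B\le C\eps^\lambda\ell_v+CR^\lambda$. At $t=T$ we obtain
\[
U^N-u(T,\cdot)\ge\Big(\frac{c_2\lambda T}{\pi}K^\lambda-CM^{1+\lambda}\Big)h^\lambda\ell_v-C_{K,M}\,h^\lambda .
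\]
Choosing $K$ so that the bracket is at least $1$ proves (ii). \qed

\end{document}
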